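# Worst-Case Length of the Nonlinear Regularization Path for Huber Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularization path of a support vector machine with a Huber-type loss, a quadratic penalty and no bias term is piecewise rational. Each piece corresponds to a partition of the $n$ training points into three sets, so there are $3^n$ candidate partitions. In this paper we study how many can occur on one path. Let $\kappa$ be the margin threshold of the loss divided by the width of its quadratic part. We first show that every path, for every kernel, has at most $2^n(1+n+n\sqrt{2\kappa\ln(1+2\kappa)})$ partitions. Then we construct data sets in dimension $n-1$ that nearly attain this bound. For $\kappa>1$ and $\log\kappa=o(n)$, the worst-case number of partitions is $2^n(n\sqrt\kappa)^{1+o(1)}$, which determines the worst-case number of breakpoints up to a further factor $O(n^2)$. The lower bound also holds for the number of times that the predicted label of a single validation point changes.**

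***Index Terms*—support vector machines, parametric programming, Huber loss, worst-case complexity**

## I. Introduction

Let $\{(x_i,y_i)\}_{i=1}^n$ be a training set with labels $y_i\in\{1,-1\}$, and let $f(x)=w^\top\Phi(x)$ be a discriminant function on a feature space. We are concerned with the learning machine

$$\min_w\ \frac12\sum_{i=1}^n\ell_{\rho,h}\big(y_if(x_i)\big)+\frac\lambda2\|w\|^2, \tag{1}$$

where $\lambda>0$ and, for finite $\rho,h>0$,

$$\ell_{\rho,h}(m)=\begin{cases}0,&m>\rho,\\ (\rho-m)^2,&\rho-h\le m\le\rho,\\ 2h(\rho-m)-h^2,&m<\rho-h.\end{cases}$$

This family contains the modified Huber loss of Zhang [11] and the smoothed hinge loss of Chapelle [1]. Up to scaling, the loss depends only on

$$\kappa=\rho/h,$$

and the hinge loss is the limit $\kappa\to\infty$.

Path algorithms support model selection by computing the solution for all $\lambda$. For the hinge loss the path is piecewise linear [4]. Karasuyama and Takeuchi [6] showed that the path of (1) is piecewise rational, and gave an algorithm that follows it. Their algorithm partitions the training points according to the three parts of the loss, and performs one iteration at each *event*, that is, each change of the partition. With $\kappa=5.5$ they observed roughly $2n$ to $3n$ events on real data. They did not bound this number, which limits every algorithm that lists the pieces of the path.

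Worst-case results are available for piecewise linear paths. Gärtner, Jaggi and Maria [2] constructed hinge loss SVM paths, with a bias term, that have $\Theta(2^{n/2})$ breakpoints. Mairal and Yu [8] proved that a LASSO path with $p$ variables can have $(3^p+1)/2$ pieces and no more. These two papers are the closest earlier work, and they continue a line of examples for parametric linear programming such as [9]. None of them covers (1), for which we know of no published upper bound on the number of partitions below the trivial $3^n$.

The LASSO result might suggest that three states per point lead to about $3^n$ pieces. We show that this is false for every fixed loss in the family (1). The third state is worth only a factor of about $n\sqrt\kappa$ over $2^n$, and this factor is attained when $\kappa>1$ and $\log\kappa=o(n)$. The upper bound holds on the whole half-line $\lambda>0$ and needs no assumption on the data. For the lower bound, we build a counter that runs through about $n\sqrt\kappa$ states. We then make the points of the counter itself produce $\Omega(2^n)$ partitions, or nearly that many, within each state.

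Several ingredients have precedents. Multiplying the number of pieces by adding one coordinate at a time is the strategy of [8], and multiplying oscillations by folding is familiar from neural networks [10]. Square-root counts appear in the analysis of *approximate* paths [3], [8]. Our potential function combines the log-determinant argument of online learning [5] with the integrality of Gram determinants, as used in lattice reduction [7].

Section II fixes the notation and states the theorems. Sections III and IV derive the upper and the lower bound. Section V discusses the consequences for path following, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. The Support Vector Machines with a Huber-Type Loss Function

### A. Optimal Solution and Index Sets

Replacing $w$ by $hw$ and dividing (1) by $h^2$, we may assume $(\rho,h)=(\kappa,1)$. We write $\ell=\frac12\ell_{\kappa,1}$, $a_i=y_i\Phi(x_i)$ and $Q_{ij}=a_i^\top a_j$. Any vectors $a_i$ can be realized with the linear kernel and any labels, by taking $x_i=y_ia_i$.

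As a tool we also allow positive integer weights $\omega_i$:

$$\min_w\ \sum_i\omega_i\,\ell(a_i^\top w)+\frac\lambda2\|w\|^2. \tag{2}$$

The objective is $\lambda$-strongly convex, so the minimizer $w(\lambda)$ is unique and continuous in $\lambda$. Write $[s]=\min(1,\max(0,s))$, and let $m_i=a_i^\top w$ be the *margin* of point $i$. The minimizer is characterized by

$$\lambda w=\sum_i\omega_i\alpha_ia_i,\qquad \alpha_i=[\kappa-m_i]. \tag{3}$$

As in [6], the *partition* at $\lambda$ consists of

$$\mathcal L=\{i:\alpha_i=1\},\qquad \mathcal C=\{i:0<\alpha_i<1\},\qquad \mathcal R=\{i:\alpha_i=0\}.$$

An *event point* is a value of $\lambda$ at which the partition is not locally constant.

The theorems concern unit weights. In that case the dual problem [6, (10)] says that $\alpha(\lambda)$ is the minimizer over $[0,1]^n$ of

$$D_\lambda(\alpha)=\frac1\lambda\alpha^\top Q\alpha+\|\alpha-\kappa\mathbf 1\|^2. \tag{4}$$

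### B. Main Results

Let $P(n,\kappa)$ be the largest number of distinct partitions on the path of $n$ points, over all data sets and kernels. Let $E(n,\kappa)$ be the largest number of event points.

**Theorem 1** *For all $n\ge1$ and $\kappa>0$,*

$$P(n,\kappa)\le2^n\Big(1+n+n\sqrt{2\kappa\ln(1+2\kappa)}\Big),\qquad E(n,\kappa)\le2n^2P(n,\kappa).$$

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $\nu>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa>1$ and $\kappa'=\min(\kappa,2^{\nu n})$. Then there are $n$ training points and one validation point in $\mathbb R^{n-1}$ such that, with the linear kernel, each of the following is at least*

$$2^n\big(n\sqrt{\kappa'}\big)^{1-\varepsilon}:$$

*the number of distinct partitions, the number of event points, and the number of changes of the label predicted for the validation point.*

*Moreover, for all $n\ge4$ and $\kappa>1$,*

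$$P(n,\kappa)\ge2^{n-3}\left\lfloor\frac{n-2}{\lceil\log_2n\rceil}\right\rfloor. \tag{5}$$

Together the two theorems give the following.

**Corollary 3** *Let $n\to\infty$ and $\kappa=\kappa_n>1$. Then $E(n,\kappa)=2^{n+o(n)}$ if and only if $\log\kappa=o(n)$. In that case*

$$P(n,\kappa)=2^n\big(n\sqrt\kappa\big)^{1+o(1)}.$$

## III. The Upper Bound

In this section we prove Theorem 1. We fix the set $\mathcal C$ and count the ways in which its complement $\mathcal B$ is divided into $\mathcal L$ and $\mathcal R$ along the path.

### A. Two Solutions with the Same Set $\mathcal C$

Let $v_1,\dots,v_N\in\{0,1\}^{\mathcal B}$ be the distinct vectors $\alpha_{\mathcal B}$ that occur together with $\mathcal C$. We may assume $N\ge2$. For each $v_j$ choose a parameter $\lambda_j$ at which it occurs with $\mathcal C$, and number the vectors so that $\lambda_1>\dots>\lambda_N$. Define

$$F_j(v)=\min_{\zeta\in\mathbb R^{\mathcal C}}D_{\lambda_j}(\zeta,v),\qquad v\in\mathbb R^{\mathcal B}.$$

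The quadratic part of $F_j$ is $v^\top H_jv=\min_\zeta(\zeta,v)^\top(I+Q/\lambda_j)(\zeta,v)$. Since $Q\succeq0$,

$$F_1\le\dots\le F_N,\qquad I\preceq H_1\preceq\dots\preceq H_N.$$

At $\lambda_j$ the box constraints indexed by $\mathcal C$ are inactive. By convexity, $v_j$ therefore minimizes $F_j$ over $[0,1]^{\mathcal B}$, and $F_j(v_j)$ is the optimal value of (4). This value is at most $D_{\lambda_j}(0)=n\kappa^2$ and at least $n\max(0,\kappa-1)^2$. Hence the increments $\delta_j=F_{j+1}(v_{j+1})-F_j(v_j)$ satisfy

$$\sum_{j<N}\delta_j\le2n\kappa. \tag{6}$$

Put $u_j=v_{j+1}-v_j$, $\gamma_j=u_j^\top H_ju_j$ and $\gamma_j'=u_j^\top H_{j+1}u_j$. As $u_j$ is a nonzero integer vector, $1\le\gamma_j\le\gamma_j'$.

The function $s\mapsto F_j(v_j+su_j)$ has nonnegative slope at $s=0$, and $s\mapsto F_{j+1}(v_j+su_j)$ has nonpositive slope at $s=1$. So for all $s\ge1$,

$$F_j(v_j)+\gamma_js^2\le F_j(v_j+su_j)\le F_{j+1}(v_j+su_j)\le F_{j+1}(v_{j+1})+\gamma_j'(s-1)^2.$$

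Letting $s\to\infty$ shows $\gamma_j'>\gamma_j$. Taking $s=\gamma_j'/(\gamma_j'-\gamma_j)$ then gives $\delta_j\ge\gamma_j\gamma_j'/(\gamma_j'-\gamma_j)$. Consequently

$$\gamma_j\le\delta_j,\qquad \ln\frac{\gamma_j'}{\gamma_j}\ge1-\frac{\gamma_j}{\gamma_j'}\ge\frac1{\delta_j}. \tag{7}$$

Thus a step that uses little of the budget (6) must increase the curvature in its own direction. We next bound the total of these increases.

### B. A Determinant Potential

Let $\mathcal J$ be the set of $j<N$ for which $u_j$ is not in the span of $u_{j+1},\dots,u_{N-1}$. Then $|\mathcal J|\le n$. Let $U_j$ be the matrix with columns $u_i$, where $i\in\mathcal J$ and $i\ge j$. These columns form a basis of the span of $u_j,\dots,u_{N-1}$. Define

$$\Psi_j=\ln\det(U_j^\top H_jU_j)\quad(j<N),\qquad\Psi_N=0.$$

We have $\Psi_1\ge0$, because $H_1\succeq I$ and $\det(U_1^\top U_1)$ is a positive integer.

Suppose $j\notin\mathcal J$. Then $U_{j+1}=U_j$, and $u_j$ lies in its column space. All generalized eigenvalues of $U_j^\top H_{j+1}U_j$ with respect to $U_j^\top H_jU_j$ are at least 1, and the largest is at least $\gamma_j'/\gamma_j$. By (7),

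$$\Psi_{j+1}-\Psi_j\ge1/\delta_j.$$

Suppose $j\in\mathcal J$. Then $U_j=[u_j,U_{j+1}]$, and Fischer's inequality and (7) give

$$\det(U_j^\top H_jU_j)\le\gamma_j\det(U_{j+1}^\top H_jU_{j+1})\le\delta_j\det(U_{j+1}^\top H_{j+1}U_{j+1}),$$

where an empty determinant is 1. Hence $\Psi_{j+1}-\Psi_j\ge-\ln\delta_j$.

We sum over $j$ and use $\Psi_N-\Psi_1\le0$ to obtain

$$\sum_{j\notin\mathcal J}\frac1{\delta_j}\le\sum_{j\in\mathcal J}\ln(1+\delta_j)\le n\ln(1+2\kappa). \tag{8}$$

The last step follows from (6) and Jensen's inequality, after padding the sum with zeros to $n$ terms. The Cauchy–Schwarz inequality, applied to (6) and (8), gives

$$(N-1-|\mathcal J|)^2\le2n^2\kappa\ln(1+2\kappa).$$

There are $2^n$ sets $\mathcal C$, so the first inequality of Theorem 1 follows.

### C. From Partitions to Events

A nonlinear path may return to a partition that it has left, so events must be counted separately. Fix $(\mathcal L,\mathcal C,\mathcal R)$ and set

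$$\alpha_{\mathcal L}=\mathbf 1,\qquad\alpha_{\mathcal R}=0,\qquad\alpha_{\mathcal C}=(Q_{\mathcal C,\mathcal C}+\lambda I)^{-1}(\kappa\lambda\mathbf 1-Q_{\mathcal C,\mathcal L}\mathbf 1).$$

By (3), this partition occurs at $\lambda$ exactly when

$$0<\alpha_i<1\ \ (i\in\mathcal C),\qquad(Q\alpha)_i\ge\kappa\lambda\ \ (i\in\mathcal R),\qquad(Q\alpha)_i\le(\kappa-1)\lambda\ \ (i\in\mathcal L).$$

Multiply these inequalities by $\det(Q_{\mathcal C,\mathcal C}+\lambda I)>0$. The first group becomes sign conditions on polynomials of degree at most $|\mathcal C|$. The others have degree at most $|\mathcal C|+1$ and are present only if $|\mathcal C|<n$. Thus there are at most $2n$ polynomials of degree at most $n$, and those that vanish identically impose conditions independent of $\lambda$.

The set of $\lambda$ with this partition therefore has at most $2n^2$ boundary points in $(0,\infty)$. Every event point is a boundary point of the set belonging to its own partition. This completes the proof of Theorem 1. ■

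## IV. The Lower Bound

To match Theorem 1, we need many sets $\mathcal C$ to occur with about $n\sqrt\kappa$ different sets $\mathcal L$ each. Reserving $K$ points to produce the second factor would cost a factor $2^K$ in the first. We avoid this loss by producing the second factor with weighted points, and then splitting those points to produce the first.

### A. Splitting Weighted Points

Consider a weighted problem (2) together with a vector $p$, which we call a *probe*. A *window* is a compact interval of positive $\lambda$ such that no margin equals $\kappa$ or $\kappa-1$ on it, and $p^\top w(\lambda)$ has strictly opposite signs at its two ends. The partition is constant on a window. The *value* of the window is

$$\prod_{i\notin\mathcal C}(2^{\omega_i}-1).$$

A family of windows is *distinct* if their partitions are pairwise different. Such windows are disjoint.

**Lemma 4** *Suppose that a weighted problem with a probe has a distinct family of windows of total value $Z$. Let one point have weight $\omega=\omega'+\omega''$, where $\omega',\omega''$ are positive integers. Then there is a problem with a probe and one more feature, in which this point is replaced by two points of weights $\omega'$ and $\omega''$, that has a distinct family of windows of total value $Z$.*

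The proof is in Appendix A. Each window in which the point is outside $\mathcal C$ is replaced by three windows, in accordance with the identity

$$2^\omega-1=(2^{\omega'}-1)(2^{\omega''}-1)+(2^{\omega'}-1)+(2^{\omega''}-1). \tag{9}$$

We can apply the lemma until all weights are 1. Every window then has value 1, so there are $Z$ windows.

### B. Schedules

We now look for weighted problems in which $\mathcal C$ is a single point of weight 1 in many windows. Fix $\kappa>1$ and an integer $\omega\ge1$.

A *schedule* of size $K$ and length $N$ consists of a positive semidefinite $K\times K$ matrix $G$, vectors $g,c\in\mathbb R^K$, and a set $V\subseteq\{0,1\}^K$ of $N$ vectors. For every $v\in V$ we require

$$c^\top v>0,\qquad|g^\top v|<\frac1{2\omega}, \tag{10}$$

and that the vector $\mu(v)=Gv/(c^\top v)-g$ satisfy

$$\mu_i(v)>1+\frac1{\kappa-1}\ \text{ if }v_i=0,\qquad\mu_i(v)<1-\frac1\kappa\ \text{ if }v_i=1. \tag{11}$$

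These inequalities are strict. After adding a small multiple of $I$, we may therefore always assume that $G$ is positive definite.

**Lemma 5** *If there is a schedule of size $K$ and length $N$, and $n\ge K\omega+2$, then some $n$ points of unit weight in $\mathbb R^{n-1}$, with a probe, have a distinct family of at least $2^{n-2}N(1-2^{-\omega})^K$ windows.*

*Proof:* Choose a basis $\tilde a_1,\dots,\tilde a_K$ of $\mathbb R^K$ with $\omega\tilde a_i^\top\tilde a_j=G_{ij}$, and a vector $\tilde p$ with $\omega\tilde p^\top\tilde a_i=c_i$. Put $\bar\omega=n-1-K\omega\ge1$. For $\eta>0$, take the points

$$a_i=(\tilde a_i,-g_i/\eta)\ \ (1\le i\le K),\qquad a_0=(0,1/\eta),\qquad a_{K+1}=\big(0,-1/(2\bar\omega\eta)\big),$$

with weights $\omega$, $1$ and $\bar\omega$, respectively. The probe is $p=(\tilde p,-1/\eta)$.

For $v\in V$ let $t=\frac12+\omega g^\top v\in(0,1)$, and consider

$$w=\Big(\frac\omega\lambda\sum_iv_i\tilde a_i,\ \eta\beta\Big),\qquad\beta=\frac{\kappa-t}{1+\lambda\eta^2}.$$

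Its margins and probe value are

$$m_i=\frac{(Gv)_i}\lambda-g_i\beta,\qquad m_0=\beta,\qquad m_{K+1}=-\frac\beta{2\bar\omega},\qquad p^\top w=\frac{c^\top v}\lambda-\beta.$$

These expressions extend continuously to $\eta=0$. There the probe value changes sign at $\lambda_v=c^\top v/(\kappa-t)$. At this parameter,

$$m_0\in(\kappa-1,\kappa),\qquad m_{K+1}<0<\kappa-1,\qquad m_i=(\kappa-t)\mu_i(v).$$

By (11), $m_i>\kappa$ if $v_i=0$, and $m_i<\kappa-1$ if $v_i=1$.

For all small $\eta>0$ these strict inequalities persist on a fixed compact interval around $\lambda_v$, and so does the sign change. On this interval $\alpha_i=v_i$, $\alpha_{K+1}=1$ and $\alpha_0=\kappa-\beta=t+\lambda\eta^2\beta$. Substitution shows that (3) holds, so $w=w(\lambda)$.

We have found $N$ distinct windows with $\mathcal C=\{0\}$. Each has value

$$(2^\omega-1)^K(2^{\bar\omega}-1)\ge2^{n-2}(1-2^{-\omega})^K.$$

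Applying Lemma 4 a total of $n-K-2$ times gives $n$ points of unit weight in dimension $n-1$. ■

### C. A Counter and Its Repetition

We call a schedule *repeatable* if $g^\top\mathbf 1=0$ and $-g_i<1-1/\kappa$ for all $i$. For every $\kappa>1$, the choice $G=0$, $g=0$, $c=1$, $V=\{1\}$ is a repeatable schedule of size 1 and length 1. For large $\kappa$ there is a much longer one, which acts as a counter with $M$ digits.

**Lemma 6** *Let $q,M\ge1$ be integers and $\kappa\ge4\omega(25q)^{2M+2}$. Then there is a repeatable schedule of size $2qM+1$ and length $(q+1)^M$.*

The proof is in Appendix B. This lemma supplies the factor $\sqrt\kappa$. The factor $n$ comes from running several copies at widely separated scales of $\lambda$.

**Lemma 7** *A repeatable schedule of size $K$ and length $N$ yields, for every $S\ge1$, a schedule of size $SK$ and length $SN$.*

*Proof:* It suffices to append a repeatable schedule $(G,g,c,V)$ to an arbitrary schedule $(G',g',c',V')$, where $G$ and $G'$ are positive definite. Let $\mu$ and $\mu'$ be their vectors in (11). For $T,\eta>0$ take the matrix and vectors

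$$\begin{pmatrix}G'&\eta T\,\mathbf 1c^\top\\ \eta T\,c\mathbf 1^\top&\eta G\end{pmatrix},\qquad(g',g),\qquad(c',\eta c),$$

and the set $\{(v',\mathbf 1):v'\in V'\}\cup\{(0,v):v\in V\}$. The union is disjoint, since $0\notin V'$ by (10).

At $(0,v)$, condition (10) holds, and the vector in (11) equals $(T\mathbf 1-g',\mu(v))$ for every $\eta$. Fix $T$ so large that (11) holds.

At $(v',\mathbf 1)$, the vector in (11) tends to $(\mu'(v'),-g)$ as $\eta\to0$. By repeatability, (10) and (11) hold for small $\eta$.

Finally, the Schur complement $G'-\eta T^2(c^\top G^{-1}c)\mathbf 1\mathbf 1^\top$ is positive definite for small $\eta$. Hence so is the new matrix. ■

### D. Choice of the Parameters

We now prove Theorem 2. Let $q,S,\omega\ge1$ and $M\ge0$ be integers, and put $K=2qM+1$ and $b=25q$. Suppose that $SK\omega\le n-2$, and that either $M=0$ or $\kappa\ge4\omega b^{2M+2}$. Lemmas 5–7 give $n$ points in $\mathbb R^{n-1}$ with a distinct family of at least

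$$Z=2^{n-2}\,S\,(q+1)^M\,(1-2^{-\omega})^{SK} \tag{12}$$

windows. There is an event point between any two consecutive windows. If the probe is used as a validation point, its predicted label changes inside every window. It remains to make $Z$ large.

For (5), take $M=0$, $\omega=\lceil\log_2n\rceil$ and $S=\lfloor(n-2)/\omega\rfloor$. Then $(1-2^{-\omega})^S\ge1-S/n\ge\frac12$, and (5) follows.

For the main assertion, fix $q$ with $q+1\ge b^{1-\varepsilon/4}$. Then fix $\omega_0\ge1$ with $(1-2^{-\omega_0})^{2q}\ge b^{-\varepsilon/4}$, and put $\nu=1/(2q\omega_0)$. Write $X=n\sqrt{\kappa'}$. The constants implied below depend only on $\varepsilon$.

Given $\omega$, let $M$ be the largest positive integer with $4\omega b^{2M+2}\le\kappa'$, or $M=0$ if there is none. In both cases

$$b^M>\frac{\sqrt{\kappa'/\omega}}{2b^2},\qquad K\le1+q\log_2\kappa'.$$

*Case (i): $\kappa'\le2^{\sqrt n}$.* Take $\omega=\lceil\log_2n\rceil$ and $S=\lfloor(n-2)/(K\omega)\rfloor$. For large $n$ we have $S\ge n/(2K\omega)$ and $(1-2^{-\omega})^{SK}\ge1-SK/n\ge\frac12$. Since $K$ and $\omega$ are $O(\log X)$,

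$$Z=\Omega\big(2^nX^{1-\varepsilon/4}/(\log X)^{5/2}\big).$$

*Case (ii): $\kappa'>2^{\sqrt n}$.* Take $\omega=\omega_0$ and $S=1$. Then $K\omega\le\omega_0+n/2\le n-2$ for large $n$, and $Z\ge2^{n-3}b^{M(1-\varepsilon/2)}$. Since $n<(\log_2\kappa')^2$,

$$Z=\Omega\big(2^nX^{1-\varepsilon/2}/(\log X)^2\big).$$

As $X\ge n$, both cases give $Z\ge2^nX^{1-\varepsilon}+1$ for all $n\ge n_0(\varepsilon)$. This proves Theorem 2. ■

## V. Consequences for Path Following

### A. Computational Complexity

The Huber loss experiments of [6] use $(\rho,h)=(1.1,0.2)$. For this loss and $n\ge4$, the theorems give

$$\frac18\left\lfloor\frac{n-2}{\lceil\log_2n\rceil}\right\rfloor\le\frac{P(n,5.5)}{2^n}\le1+6.3\,n.$$

At $n=100$ this ratio lies between $1.75$ and $631$, whereas the trivial bound is about $4\times10^{17}$.

For every fixed loss with $\rho>h$, the worst-case number of events is $\Omega(2^nn/\log n)$ and $O(2^nn^3)$. Any algorithm that lists the pieces must report all of them. Faster event detection or cheaper linear algebra can therefore reduce only the cost per event.

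The bounds also quantify the price of approximating the hinge loss closely. For $\rho=1$ and $2^{-o(n)}\le h<1$, the worst-case number of events is $2^nh^{-1/2+o(1)}$ up to a factor polynomial in $n$.

### B. The Path of Model-Selection Performance Measures

In [6] the exact path is used to trace the 0-1 validation error and the area under the ROC curve (AUC). One might hope that these curves are much shorter than the solution path. Theorem 2 rules this out in the worst case.

With the single validation example $(p,+1)$, the error alternates between 0 and 1 at least $2^n(n\sqrt{\kappa'})^{1-\varepsilon}$ times. The same is true of the AUC for the two examples $(p,+1)$ and $(-p,-1)$. The lower bound thus applies to any method that lists the jumps of either curve, whether or not it tracks the partitions.

## VI. Conclusion

For the Huber loss SVM with $\rho/h>1$ and $\log(\rho/h)=o(n)$, we showed that the worst-case number of partitions on the regularization path is $2^n(n\sqrt{\rho/h})^{1+o(1)}$. The upper bound holds for all $\rho$, $h$ and kernels.

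Our examples use the linear kernel in dimension $n-1$, with features of widely different scales. They do not conflict with the short paths observed on ordinary data. Two questions remain open here. One is whether repeated visits to a partition can make $E(n,\kappa)$ exceed $P(n,\kappa)$ by a factor of order $n^2$. The other is the exact order of $P(n,\kappa)$ for $\kappa\le1$. That range includes the loss of [11], and in it we have proved only the upper bound $O(n2^n)$.

## Appendix

### A. Proof of Lemma 4

*Proof:* Let $a_1$ be the point to be split. Write $m=a_1^\top w(\lambda)$ and $\varphi=p^\top w(\lambda)$.

Consider a window with $1\notin\mathcal C$. The set of $s$ for which both $m+s/\omega'$ and $m-s/\omega''$ stay in the same half-line as $m$, either $[\kappa,\infty)$ or $(-\infty,\kappa-1]$, is an interval $[-s_-,s_+]$. Here $s_-$ and $s_+$ equal $\omega'\Delta$ and $\omega''\Delta$ in some order, where $\Delta>0$ is the distance from $m$ to $[\kappa-1,\kappa]$. They are positive continuous functions on the window. After multiplying $p$ by a large constant, we may assume

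$$|\varphi|>3\max(s_-,s_+) \tag{13}$$

at both ends of every such window.

*The new problem.* For $\eta>0$, replace $a_1$ by

$$a'=\Big(a_1+\frac p{\omega'},\ \frac1{\eta\omega'}\Big),\qquad a''=\Big(a_1-\frac p{\omega''},\ -\frac1{\eta\omega''}\Big),$$

with weights $\omega'$ and $\omega''$. Replace every other $a_i$ by $(a_i,0)$, and the probe by $(-p,-2/\eta)$.

For a vector $(w,\xi)$ put $s=p^\top w+\xi/\eta$. The two new margins are $a_1^\top w+s/\omega'$ and $a_1^\top w-s/\omega''$, and the new probe value is $p^\top w-2s$.

By convexity of $\ell$, the new objective at $(w,\xi)$ is at least the old objective at $w$. At $w=w(\lambda)$ and $s=0$, it equals the old minimum plus $\lambda\eta^2\varphi^2/2$. Strong convexity of the old objective shows that the new minimizer $(w_\eta,\xi_\eta)$ satisfies

$$\|w_\eta-w(\lambda)\|\le\eta|\varphi|.$$

Hence $m_\eta=a_1^\top w_\eta\to m$ and $\varphi_\eta=p^\top w_\eta\to\varphi$ as $\eta\to0$, uniformly on the finitely many windows. For small $\eta$, every other point keeps its index set on each window, and its margin avoids $\kappa$ and $\kappa-1$.

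The last coordinate of (3) says that the optimal $s$ solves

$$\Gamma(s)+\lambda\eta^2(s-\varphi_\eta)=0,\qquad\Gamma(s)=\Big[\kappa-m_\eta+\frac s{\omega''}\Big]-\Big[\kappa-m_\eta-\frac s{\omega'}\Big]. \tag{14}$$

The left side is strictly increasing in $s$, so the solution is unique.

*Windows with $1\in\mathcal C$.* Here $\Gamma(s)=(1/\omega'+1/\omega'')s$ on a neighborhood of 0 that does not depend on $\lambda$ or on small $\eta$. By (14), $s=O(\eta^2)$. Both new points lie in $\mathcal C$, and the new probe value tends to $\varphi$. The interval remains a window, and its value is unchanged.

*Windows with $1\notin\mathcal C$.* Define $s_\pm^\eta$ from $m_\eta$ as $s_\pm$ were defined from $m$. Then $\Gamma=0$ on $[-s_-^\eta,s_+^\eta]$. For $s_+^\eta<s<s_+^\eta+1$, one new point has margin in $(\kappa-1,\kappa)$, the other lies strictly on the original side, and $\Gamma(s)\ge(s-s_+^\eta)/\omega$. The symmetric statement holds to the left of $-s_-^\eta$, with the two points exchanged.

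Let $\chi=\varphi/s_+$ where $\varphi\ge0$, and $\chi=\varphi/s_-$ where $\varphi<0$. This function is continuous, and by (13) it takes values above $3$ and below $-3$. So the window contains compact intervals $I_-,I_0,I_+$ that $\chi$ maps onto

$$[-3,-\tfrac32],\qquad[-\tfrac12,\tfrac12],\qquad[\tfrac32,3],$$

respectively, with ends going to ends. For small $\eta$, equation (14) gives the following.

- On $I_0$ we have $s=\varphi_\eta\in(-s_-^\eta,s_+^\eta)$. Both new points lie strictly on the original side. The new probe value tends to $-\varphi$.
- On $I_+$ we have $\varphi_\eta>s_+^\eta$, so $0<s-s_+^\eta=O(\eta^2)$. Exactly one new point lies in $\mathcal C$. The new probe value tends to $s_+(\chi-2)$.
- On $I_-$, in the same way, only the other new point lies in $\mathcal C$. The new probe value tends to $s_-(\chi+2)$.

Each limit has strictly opposite signs at the two ends of its interval. Thus $I_-,I_0,I_+$ are windows with three different partitions. By (9), their values add up to the old value.

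Finally, each new partition determines the old one. Point 1 was in $\mathcal C$ if both new points are. Otherwise it was in the same set as a new point outside $\mathcal C$. Hence the whole new family is distinct. ■

### B. Proof of Lemma 6

*Proof:* Put $b=25q$, $r_k=b^{-k-1}$ and $\theta_j=2j-1-q$, for $1\le k\le M$ and $1\le j\le q$. Denote the coordinates of $v\in\mathbb R^{2qM+1}$ by $v_*$ and $v_{kj}^\pm$. Define the linear forms

$$\sigma_{kj}=v_{kj}^+-v_{kj}^-,\qquad d_k=\sum_j\sigma_{kj},\qquad z_k=r_kd_k,$$

$$u=v_*+\frac1\omega\sum_{k,j}(r_k+r_k^2\theta_j)\sigma_{kj},\qquad\tau=u+5\sum_kkz_k,\qquad e=\sum_{k,j}(v_{kj}^++v_{kj}^--v_*).$$

Let $A$ be the $M\times M$ matrix with entries $5\min(k,l)$, minus the identity. Define $g$, $c$ and the symmetric matrix $G$ by

$$g^\top v=\frac1\omega\sum_kz_k,\qquad c^\top v=\tau,\qquad v^\top Gv=\frac1\omega z^\top Az+u^2+2\tau e+Te^2, \tag{15}$$

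where $T$ is chosen next.

*Positive semidefiniteness.* With $\bar z_k=\sum_{l\ge k}z_l$, we have $\sum_{k,l}\min(k,l)z_kz_l=\|\bar z\|^2$ and $\|z\|\le2\|\bar z\|$. Hence $z^\top Az\ge\|z\|^2/4$. Since $\tau$ is a linear function of $(z,u)$, we can choose $T>0$ with $\tau^2\le T(z^\top Az/\omega+u^2)$. Then

$$v^\top Gv\ge\tau^2/T+2\tau e+Te^2\ge0.$$

*The set $V$.* For each string of digits $(i_1,\dots,i_M)\in\{0,\dots,q\}^M$, set $v_*=1$ and

$$(v_{kj}^+,v_{kj}^-)=\begin{cases}(1,0),&j\le i_k,\\(0,1),&j>i_k.\end{cases}$$

This gives $(q+1)^M$ vectors. For each of them, $e=0$, $|d_k|\le q$ and $d_k-\theta_j=2(i_k-j)+1$. In particular,

$$\sigma_{kj}(d_k-\theta_j)\ge1. \tag{16}$$

From $b-1\ge24q$ we obtain

$$q\sum_kr_k\le\frac1{600q},\qquad5q\sum_{s\ge1}sb^{-s}=\frac{5qb}{(b-1)^2}<\frac14. \tag{17}$$

Since $|\theta_j|\le q$ and $qr_k\le1$, it follows that on $V$,

$$|g^\top v|\le\frac1{600\,\omega},\qquad|u-1|\le\frac1{300q},\qquad|\tau-u|\le\frac1{4b}\le\frac1{100}. \tag{18}$$

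This proves (10). The schedule is repeatable, because $g^\top\mathbf 1=0$ and $|g_i|\le1/625<1-1/\kappa$.

*Condition (11).* Differentiating (15) at a point with $e=0$ gives

$$(Gv)_*=u-qM\tau,\qquad(Gv)_{kj}^\pm=\tau\pm\frac{r_k}\omega\big((Az)_k+u+r_k\theta_ju\big).$$

We have $g_*=0$. So (18) gives $\mu_*(v)\le u/\tau-1<\frac12<1-1/\kappa$, as required for $v_*=1$.

For the other coordinates, $g_{kj}^\pm=\pm r_k/\omega$ and

$$(Az)_k+u-\tau=-z_k-5\sum_{l>k}(l-k)z_l.$$

Therefore

$$\mu_{kj}^\pm(v)=1\mp\frac{r_k^2}{\omega\tau}Y_{kj},\qquad Y_{kj}=d_k-\theta_ju+5\sum_{l>k}(l-k)b^{k-l}d_l.$$

By (17) and (18), $Y_{kj}$ differs from $d_k-\theta_j$ by less than $\frac12$. By (16), $\sigma_{kj}Y_{kj}>\frac12$. Thus in each pair, $\mu$ is below 1 at the coordinate where $v$ equals 1, and above 1 at the coordinate where $v$ equals 0. The deviation from 1 is greater than

$$\frac{r_M^2}{2\omega\tau}\ge\frac1{3\omega b^{2M+2}}\ge\frac1{\kappa-1},$$

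where the last step uses $\kappa\ge4\omega b^{2M+2}$. This proves (11). ■
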